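# Fault-Tolerant Correspondent Networks: The Size of Strong Connectivity Preservers

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study how many relationships a directed network must keep so that its strongly connected components agree with those of the full network after any $k$ failures. For $n$ entities and $2\le k\le \log n$, we prove that the worst-case number lies between $2^k n\log n/(144k)$ and $256(k+1)2^k n\log n$. The previous bounds were $\Omega(2^k n)$ and $O(k4^k n\log n)$. Thus the correct exponential base is 2, and the logarithmic factor cannot be removed. In particular, the answer is $\Theta(n\log n)$ for every fixed $k\ge 2$, although it is linear for $k\le 1$. The same orders of magnitude hold when entities fail instead of relationships.

## 1. INTRODUCTION

A correspondent banking (CB) network is a digraph whose vertices are banks and whose edges are the relationships that carry payments. Safaei and Sergienko [1] proposed to reduce such a network while preserving its strongly connected component (SCC). They identified two related tasks. One is to restrict relationships, which leads to a strongly connected spanning subgraph (SCSS). The other is a what-if analysis of the loss of particular entities.

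### 1.1. The Aspirations of the Work

These tasks conflict. A minimal SCSS has at most $2(n-1)$ edges, but the loss of any one of them breaks it apart. A bank must choose which relationships to keep before it knows which will be lost through sanctions, default or off-boarding. We therefore ask for one small subnetwork that has the same SCCs as the original in every scenario with at most $k$ failures. Such a subnetwork is called a *$k$-fault-tolerant strong connectivity preserver*. We write $\varphi(n,k)$ for the number of edges it needs in the worst case.

### 1.2. Literature Review

The case $k=0$ is the SCSS problem [2]. For undirected graphs, the certificates of Nagamochi and Ibaraki (1992) tolerate $k$ failures with $O((k+1)n)$ edges [3].

For digraphs, Baswana, Choudhary and Roditty (2018) showed that $2^k n$ edges preserve reachability from one source under $k$ failures [4]. Their matching example also gives $\varphi(n,k)=\Omega(2^k n)$. Georgiadis, Italiano and Parotsidis (2020) obtained linear-size preservers for one failure [5]. Chakraborty and Choudhary (2020) proved $\varphi(n,k)=\tilde O(k2^k n^{2-1/k})$ [6].

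The closest work is that of Hoppenworth, Saranurak and Wang (2025), who proved $\varphi(n,k)=O(k4^k n\log n)$ [7]. To our knowledge this is the best previous upper bound. It leaves two gaps: the base of the exponential, and the factor $\log n$.

### 1.3. Contribution

We close both gaps. For $2\le k\le\log n$, Theorems 1 and 2 give

$$\frac{1}{144k}\,2^k n\log n\;\le\;\varphi(n,k)\;\le\;256(k+1)\,2^k n\log n. \tag{1}$$

The upper bound improves [7] by a factor of order $2^k$. The lower bound shows that linear-size preservers need not exist for even two failures. The two sides of (1) differ by a factor $O(k^2)$, independently of $n$.

### 1.4. Methodology

For the upper bound, each indispensable edge receives a small directed cut and a cycle that leaves the cut only once. We group the edges by popular vertices on their cycles. Among groups of similar size, the small directed cuts become small cuts of an auxiliary undirected graph, which can be decomposed cheaply.

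We borrow the single-source lemma of [4] and the idea of unbreakable sets [8], which was brought to this problem in [7]. The count for unpopular cycles is the standard one behind edge strength [9].

For the lower bound, we attach order-preserving backward edges to a directed path at many scales. We combine them with the binary selection trees of [4].

### 1.5. Assumptions and Structure of the Paper

1. The network is a finite, unweighted digraph without loops or parallel edges. It may contain 2-cycles.
2. The subnetwork is chosen before the failures are known.
3. A failure deletes an edge. Vertex failures are treated in Corollaries 1 and 2.
4. All logarithms have base 2.

Section 2 gives the definitions and Section 3 proves the theorems. Section 4 works through two small examples, and Section 5 concludes. Appendix A proves the one lemma taken from earlier work.

## 2. NETWORK DESIGN AND DEFINITIONS

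For a vertex set $S$ in a digraph, $d^+(S)$ denotes the number of edges leaving $S$. We call $S$ and its complement the two *sides* of $S$.

***$k$-Preserver***: a spanning subgraph $H$ of $G$ such that $H-F$ and $G-F$ have the same SCCs for every set $F$ of at most $k$ edges. It is *minimal* if no proper subgraph of it is a $k$-preserver of $G$. Thus $\varphi(n,k)$ is the least $m$ such that every digraph of order $n$ has a $k$-preserver with at most $m$ edges.

***Thin Set***: a vertex set $S$ with $d^+(S)\le k+1$.

***Entry Edge***: given vertex sets $A$ and $B$, an edge $(u,v)$ with $v\in B$ is an *$(A,B)$-entry edge* if there is a thin set $S$ such that $A\subseteq S$, $S\cap B=\emptyset$, and $u$ is reachable from $A$ by a path inside $S$.

***Critical Edge***: an edge $e=(u,v)$ for which there are a thin set $S_e$ and a directed cycle $C_e$ such that $e$ is the unique edge of $C_e$ leaving $S_e$. We fix one such pair for each critical edge. The vertices of $C_e$ inside $S_e$ form a path ending at $u$. The remaining vertices of $C_e$ form a path starting at $v$.

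***Root and Anchor***: a *root* of a critical edge $e=(u,v)$ is a chosen vertex $g_e$ of $C_e$. The *anchor* $z_e$ is the end of $e$ on the opposite side of $S_e$ from $g_e$. If $g_e\in S_e$, we call $e$ *inward*. In that case $z_e=v$, and $g_e$ reaches $u$ inside $S_e$. Otherwise $e$ is *outward* and $z_e=u$.

Reversing all edges and complementing each $S_e$ exchanges inward and outward edges. It preserves roots, anchors and the partition into sides. Hence our bounds for inward edges also apply to outward edges.

## 3. NETWORK ANALYTICS

The first theorem bounds the size of every minimal preserver. The second constructs networks in which almost that many edges are indispensable.

### 3.1. Inferences on Minimal Preservers

**Theorem 1:** For $n\ge2$ and $k\ge0$, every minimal $k$-preserver of a digraph of order $n$ has at most $256(k+1)2^k n\log n$ edges.

**Proof:** Let $H$ be a minimal $k$-preserver, with vertex set $V$. We first show that every edge $e=(u,v)$ of $H$ is critical in $H$.

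By minimality, there is a set $F$ of at most $k$ edges such that $H-F$ and $H-F-e$ have different SCCs. So $e$ lies on a cycle $C_e$ of $H-F$, and $u$ does not reach $v$ in $H-F-e$. Let $S_e$ be the set of vertices reachable from $u$ in $H-F-e$. Every edge of $H$ leaving $S_e$ belongs to $F\cup\{e\}$. Thus $S_e$ is thin, and $C_e$ leaves it only through $e$.

From now on we work in $H$, and we put

$$K=k+1,\qquad N=256K2^k.$$

We need four lemmas. The first is a form of the single-source theorem of [4] and is proved in Appendix A.

**Lemma 1:** For any vertex sets $A$ and $B$, there are at most $2^k$ $(A,B)$-entry edges.

**Lemma 2:** Let $\mathcal E$ be a set of critical edges with chosen roots, and let $q\ge1$ be real. Then $|\mathcal E|\le 8q2^k$ in each of the following cases.

(a) All anchors coincide. Some set $R$ contains all the roots, and for each $e\in\mathcal E$ at most $q$ members of $R$ lie on the same side of $S_e$ as $z_e$.

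(b) All roots coincide. Some set $U$ contains all the anchors, and for each $e\in\mathcal E$ at most $q$ members of $U$ lie on the same side of $S_e$ as $g_e$.

**Proof:** By reversal, it suffices to show that at most $4q2^k$ edges of $\mathcal E$ are inward. Put $p=1/(2q)$.

In case (a), let $B$ consist of the common anchor. Form $A$ by taking each member of $R$ independently with probability $p$. An inward edge $e$ is an $(A,B)$-entry edge whenever $g_e\in A$ and $A$ avoids $R\setminus S_e$.

In case (b), let $A$ consist of the common root. Form $B$ by taking each member of $U$ independently with probability $p$. An inward edge $e$ is an $(A,B)$-entry edge whenever $z_e\in B$ and $B$ avoids $U\cap S_e$.

In both cases, the event has probability at least $p(1-qp)=1/(4q)$. Lemma 1 bounds the number of entry edges by $2^k$ in every outcome. Taking expectations proves the claim. □

We say that a set $\mathcal E$ of critical edges has *load* at most $\ell$ if every vertex lies on $C_e$ for at most $\ell$ edges $e\in\mathcal E$. A cycle meeting both sides of a thin set passes through the tail of one of the at most $K$ edges leaving that set. Therefore, if $\mathcal E$ has load at most $\ell$ and $S$ is thin,

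$$\bigl|\{e\in\mathcal E:\ C_e\text{ meets both sides of }S\}\bigr|\le K\ell. \tag{2}$$

**Lemma 3:** If $\mathcal E$ has load at most $\ell$, then $|\mathcal E|\le K\ell n$.

**Proof:** Start with the partition $\{V\}$. While both ends of some $e\in\mathcal E$ lie in one part, split that part according to the sides of $S_e$. There are at most $n-1$ splits. By (2), each separates the ends of at most $K\ell$ edges of $\mathcal E$. At termination, the ends of every edge of $\mathcal E$ have been separated. □

The next lemma removes the dependence on the load.

**Lemma 4:** Let $c\ge2^{k+5}$, and let $\mathcal E$ be a set of critical edges with chosen roots and load at most $2c$. Suppose that every vertex used as a root is the root of at least $c$ edges of $\mathcal E$. Then $|\mathcal E|\le Nn$.

**Proof:** Construct an undirected bipartite multigraph $\Gamma$ as follows.

- There is a left node of weight $c$ for each vertex used as a root.
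- There is a right node of weight $N$ for each vertex of $V$.
- Each $e\in\mathcal E$ is represented by an edge joining the left node $g_e$ to the right node $z_e$.

There are at most $|\mathcal E|/c$ left nodes, so the total weight $\omega$ satisfies

$$\omega\le|\mathcal E|+Nn.$$

Each set $S_e$ divides the nodes into two sides, according to the vertices they represent. For every $f\in\mathcal E$, both $g_f$ and $z_f$ lie on $C_f$. By (2), at most $2cK$ edges of $\Gamma$ therefore join the two sides.

Put $\theta=8cK$, and start with all nodes in one part. While some $S_e$ divides some part into two pieces of weight at least $\theta$ each, split that part accordingly. If any split occurs, every final part has weight at least $\theta$. So there are at most $\omega/\theta$ splits, and the number of edges joining different final parts is at most

$$2cK\cdot\frac{\omega}{\theta}\le\frac{|\mathcal E|+Nn}{4}. \tag{3}$$

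Every other $e\in\mathcal E$ has both of its nodes in one final part $X$. At least one of the two pieces into which $S_e$ divides $X$ has weight below $\theta$. This gives two scenarios.

**Scenario 1:** *The piece containing $z_e$ has weight below $\theta$.* It then contains at most $\theta/c=8K$ left nodes. Fix an anchor, which determines $X$. Apply Lemma 2(a) to the edges of this scenario with that anchor, taking $R$ to be the left nodes of $X$ and $q=8K$. There are at most $64K2^k=N/4$ such edges. Over all anchors, this scenario contributes at most $Nn/4$ edges.

**Scenario 2:** *The piece containing $g_e$ has weight below $\theta$.* It then contains at most

$$q=\frac{\theta}{N}=\frac{c}{2^{k+5}}$$

right nodes, and $q\ge1$. Fix a root, which determines $X$. Apply Lemma 2(b) to the edges of this scenario with that root, taking $U$ to be the right nodes of $X$. There are at most $8q2^k=c/4$ such edges. Over all roots, this scenario contributes at most $|\mathcal E|/4$ edges.

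Adding these two bounds to (3), we obtain

$$|\mathcal E|\le\frac{|\mathcal E|+Nn}{4}+\frac{Nn}{4}+\frac{|\mathcal E|}{4}.$$

Hence $|\mathcal E|\le Nn$. □

Now we can complete the proof of Theorem 1. Initially all edges of $H$ are unassigned. While the unassigned edges have load greater than $2^{k+5}$, choose a vertex $g$ that lies on $C_e$ for the largest number of unassigned edges $e$. Assign the root $g$ to all these edges and call them a *class*. Different classes have different roots, and the class sizes are non-increasing.

By Lemma 3, at most $K2^{k+5}n=Nn/8$ edges remain unassigned at the end.

For a fixed root $g$ and anchor $z$, Lemma 1 with $A=\{g\}$ and $B=\{z\}$ allows at most $2^k$ inward edges. The same bound holds for outward edges. So every class has size at most $2^{k+1}n$. Its size therefore lies in an interval $(c,2c]$, where

$$c=2^{k+5+i},\qquad i\ge0,\qquad 2^i<n/16.$$

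There are at most $\max\{0,\log n-3\}$ such intervals.

Fix one interval, and let $\mathcal E$ be the union of the classes whose sizes lie in it. Just before the first of these classes was formed, all of $\mathcal E$ was unassigned. At that moment the load of the unassigned edges equaled the size of that class, which is at most $2c$. Lemma 4 applies and gives $|\mathcal E|\le Nn$. Consequently,

$$|E(H)|\le Nn\left(\tfrac18+\max\{0,\log n-3\}\right)\le Nn\log n.\qquad\square$$

**Corollary 1:** Every digraph $G$ of order $n\ge2$ has a spanning subgraph with $O((k+1)2^k n\log n)$ edges that has the same SCCs as $G$ after any deletion of at most $k$ vertices and edges in total.

**Proof:** Replace each vertex $x$ by an edge $(x^-,x^+)$, and each original edge $(x,y)$ by $(x^+,y^-)$. Call the resulting digraph $G'$. A set $F$ of failed vertices and edges corresponds to an edge set $F'$ of the same size. Distinct surviving vertices $x,y$ are strongly connected in $G-F$ exactly when $x^-,y^-$ are strongly connected in $G'-F'$.

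Take a minimal $k$-preserver $H'$ of $G'$, and let $H$ keep the original edges whose copies belong to $H'$. Paths between $x^-$ and $y^-$ in $H'-F'$ project to paths between $x$ and $y$ in $H-F$. Theorem 1, applied with $2n$ vertices, bounds the size of $H$. □

### 3.2. Inferences on Networks That Resist Reduction

**Theorem 2:** For $2\le k\le\log n$, there is a digraph of order $n$ in which at least $2^k n\log n/(144k)$ edges belong to every $k$-preserver.

**Proof:** We call an edge $e=(a,b)$ *forced* if there is a set $F$ of at most $k$ edges such that $e$ lies on a cycle of $G-F$, but $a$ does not reach $b$ in $G-F-e$. Every $k$-preserver contains every forced edge. Put $W=2^{k-2}$.

**Scenario 1:** *Suppose $n\ge6W^2$.* Define $Z_j=W(2W)^j$ for $j\ge0$. Let $L\ge1$ be the largest integer with $Z_L\le n/3$. Let $P$ be the largest multiple of $Z_L$ not exceeding $n/3$, so that $P\ge n/6$. The digraph has three ingredients.

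*Spine.* Take the directed cycle $0\to1\to\cdots\to P\to0$. For $0\le j\le L$, divide $\{0,\ldots,P-1\}$ into consecutive intervals of length $Z_j$, called *$j$-blocks*. For $j\ge1$, each $j$-block consists of $2W$ consecutive $(j-1)$-blocks.

*Trees.* A spine vertex below $P$ is a *port* if it is divisible by $W$. Attach to each port a complete binary out-tree of depth $k-2$, rooted at that port. It has $W$ leaves and $2W-2$ new vertices. When $k=2$, the port itself is the only leaf.

*Level edges.* Let $1\le j\le L$, and consider a $j$-block starting at $p$. The ports in its second half are

$$u_x=p+WZ_{j-1}+xW,\qquad 0\le x<Z_{j-1}.$$

From every leaf of the tree of $u_x$, add an edge to each of the spine vertices

$$p+iZ_{j-1}+x,\qquad 0\le i<W. \tag{4}$$

These edges have *level* $j$. The head of a level-$j$ edge precedes its port. The two lie in the same $j$-block but in different $(j-1)$-blocks, so they determine the level.

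The digraph has $P+1+(P/W)(2W-2)\le3P\le n$ vertices. Add isolated vertices to reach order $n$. Each $j$-block contributes $W^2Z_{j-1}=WZ_j/2$ edges of level $j$. Hence there are $LWP/2$ level edges in total.

**Lemma 5:** Every level edge is forced.

**Proof:** Let $e=(a,b)$ have level $j$, where $a$ is a leaf of the tree of $u=u_x$ and $b=p+iZ_{j-1}+x$. Let $b^*$ be the last vertex of the $(j-1)$-block containing $b$. Then $b\le b^*<u<P$. Let $Q$ be the tree path from $u$ to $a$. Define $F$ to consist of:

- the spine edge $(b-1,b)$, if $b>0$;
- the spine edge $(u,u+1)$;
- the $k-2$ tree edges that branch off $Q$.

Then $|F|\le k$. The spine path from $b$ to $u$, followed by $Q$ and $e$, is a cycle avoiding $F$.

Let $T$ consist of the spine vertices in $[b,b^*]\cup[u+1,P]$, the trees rooted at those vertices, and the vertices of the tree of $u$ outside $Q$. Then $b\in T$ and $a\notin T$. Every spine edge or tree edge entering $T$ belongs to $F$.

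Suppose a level edge $(a',b')$ enters $T$, and let $u'$ be its port. Since $a'\notin T$, we have $u'\le u$ and $u'\notin[b,b^*]$. Since $b'<u'$ and $b'\in T$, it follows that

$$b\le b'\le b^*<u'\le u.$$

Thus $b'$ and $u'$ lie in the $j$-block starting at $p$, in different $(j-1)$-blocks. The edge therefore has level $j$. By (4), there is an $x'$ such that

$$u'=u_{x'},\qquad b'=p+iZ_{j-1}+x'.$$

Now $u'\le u$ gives $x'\le x$, while $b'\ge b$ gives $x'\ge x$. Hence $u'=u$ and $b'=b$. The only leaf of the tree of $u$ outside $T$ is $a$, so $(a',b')=e$.

No edge of $G-F-e$ enters $T$, so $a$ cannot reach $b$ in that digraph. □

The maximality of $L$ gives

$$n<3W(2W)^{L+1}<2^{k(L+2)}\le2^{3kL}.$$

The number of forced edges is therefore at least

$$\frac{LWP}{2}\ge\frac{\log n}{3k}\cdot2^{k-2}\cdot\frac{n}{12}=\frac{2^k n\log n}{144k}.$$

**Scenario 2:** *Suppose $n<6W^2$.* Then $\log n<2k$, and the example of [4] suffices. Take one complete binary out-tree of depth $k-2$. It has fewer than $2^{k-1}\le n/2$ vertices. Give each remaining vertex an edge to the root and an edge from every leaf.

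For a leaf $a$ and a remaining vertex $b$, delete the $k-2$ tree edges branching off the path from the root to $a$. Then $(a,b)$ still lies on a cycle, and $a$ reaches no other in-neighbor of $b$. So $(a,b)$ is forced. The number of these edges is at least

$$\frac{Wn}{2}=\frac{2^k n}{8}\ge\frac{2^k n\log n}{16k}.\qquad\square$$

**Corollary 2:** Theorem 2 also holds when only vertices can fail.

**Proof:** In each failure set above, replace $(b-1,b)$ by its tail and every other edge by its head. These vertices avoid the exhibited cycle, and deleting them removes all the edges of $F$. □

**Corollary 3:** For $2\le k\le\log n$, any data structure that exactly answers strong connectivity queries under $k$ failures needs $\Omega(2^k n\log n/k)$ bits in the worst case.

**Proof:** Keep an arbitrary subset of the forced edges counted in Theorem 2, together with all the other edges. The cycle exhibited for a counted edge $e=(a,b)$ uses no other counted edge. After the corresponding failures, $a$ and $b$ are therefore strongly connected exactly when $e$ was kept. So the answers to the queries determine the subset. □

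### 3.3. Summary of Inferences

The worst-case number of relationships that must be retained is as follows.

| Number of failures | $\varphi(n,k)$ | Source |
|---|---|---|
| $k\le1$ | $\Theta(n)$ | [2, 5] |
| Fixed $k\ge2$ | $\Theta(n\log n)$ | Theorems 1 and 2 |
| $2\le k\le\log n$ | $2^k n\log n$, within a factor $O(k)$ in either direction | Theorems 1 and 2 |
| $k\ge\log n$ | $\Theta(n^2)$ | [4], or Theorem 2 and monotonicity in $k$ |

Theorem 1 covers every minimal preserver. A planner may therefore examine the relationships in any order, such as decreasing risk, and remove each one whose removal leaves a $k$-preserver. The result always satisfies the upper bound.

## 4. ILLUSTRATIVE RESULTS

The following instances of the construction in Theorem 2 can be checked by hand.

*Sample 1:* Take $k=2$, $L=3$ and $P=8$. The spine is the cycle on $0,\ldots,8$, and the level edges are:

| Level | Edges |
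|---|---|
| 1 | $(1,0),(3,2),(5,4),(7,6)$ |
| 2 | $(2,0),(3,1),(6,4),(7,5)$ |
| 3 | $(4,0),(5,1),(6,2),(7,3)$ |

Suppose $(1,2)$ and $(6,7)$ fail. Vertices 2 and 6 remain on the cycle $2,3,4,5,6,2$. Without $(6,2)$, however, vertex 6 reaches only $\{0,1,4,5,6\}$. The nine spine edges form an SCSS, whereas a 2-preserver must also keep all twelve level edges.

*Sample 2:* Take $k=3$, $L=1$ and $P=8$. The two leaves of port 4 point to 0 and 2, and the two leaves of port 6 point to 1 and 3. Let $a,a'$ be the leaves of port 6. Suppose $(0,1)$, $(6,7)$ and $(6,a')$ fail. Then $(a,1)$ still lies on a cycle, and every surviving route from $a$ to 1 uses it.

## 5. CONCLUSIONS

We have determined the worst-case size of a fault-tolerant strong connectivity preserver up to a factor $O(k^2)$. The exponential cost of $k$ failures is $2^k$, as it is for a single source. From two failures onward, the size also carries a factor logarithmic in the order of the network.

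Three questions remain. First, we do not know the correct power of $k$ in (1). Second, the deletion procedure of Section 3.3 takes $n^{O(k)}$ time when all failure sets are tested, and we have not obtained the same size in time polynomial in $n$ and $2^k$. Third, our preservers do not control the diameter, which is the other requirement in [1].

## Appendix A: Proof of Lemma 1

We follow the farthest-cut argument of [4]. Parallel edges are allowed in this proof. Assume that an entry edge exists, so that $A$ and $B$ are disjoint and nonempty. Fix a witnessing thin set for each entry edge.

**Reduction.** Contract $B$ to a vertex $t$, and delete all edges with tail $t$. The entry edges survive as distinct edges. Add vertices $s,s'$, the edge $(s,s')$, and edges from $s'$ to every vertex of $A$. Put $s$ and $s'$ into every witnessing set.

While some vertex $w$ has out-degree at least three, move the tails of two of its outgoing edges to a new vertex $w'$, and add the edge $(w,w')$. Put $w'$ into exactly those witnessing sets that contain $w$.

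All out-degrees are now at most two, and $s$ has out-degree one. Each witnessing set is still thin, avoids $t$, and contains a path from $s$ to the tail of its entry edge.

**Closures.** For a set $X$ with $s\in X$ and $t\notin X$, define

$$\lambda(X)=\min\{d^+(Y):X\subseteq Y,\ t\notin Y\}.$$

The cut function is submodular:

$$d^+(Y\cup Y')+d^+(Y\cap Y')\le d^+(Y)+d^+(Y').$$

So a union of minimizers is a minimizer, and there is a unique largest one, denoted $\operatorname{cl}(X)$. We use two properties.

(i) *If $X\subseteq X'$, then $\operatorname{cl}(X)\subseteq\operatorname{cl}(X')$.* The intersection of the two closures contains $X$, so its out-degree is at least $\lambda(X)$. By submodularity, their union has out-degree at most $\lambda(X')$. It is therefore a minimizer for $X'$.

(ii) *If $w\notin\operatorname{cl}(X)\cup\{t\}$, then $\lambda(X\cup\{w\})\ge\lambda(X)+1$.* This holds because no minimizer for $X$ contains $w$.

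**A common cut.** Put $R_1=\operatorname{cl}(\{s\})$. Obtain $R_i'$ from $R_i$ by adding all its out-neighbors other than $t$, and put $R_{i+1}=\operatorname{cl}(R_i')$. An edge leaving $R_i'$ either goes from $R_i$ to $t$ or starts at an added vertex. Since out-degrees are at most two,

$$d^+(R_{i+1})\le d^+(R_i')\le2d^+(R_i).$$

As $d^+(R_1)\le1$, we obtain $d^+(R_{k+1})\le2^k$.

It remains to show that every entry edge $(u,t)$ leaves $R_{k+1}$. Let $S$ be its witnessing set, and let $Q$ be a path from $s$ to $u$ inside $S$. Put $X_1=\{s\}$. As long as $Q$ is not contained in $\operatorname{cl}(X_i)$, let $w$ be its first vertex outside that closure, and put $X_{i+1}=X_i\cup\{w\}$.

Each such $w$ is an out-neighbor of $\operatorname{cl}(X_i)$ and differs from $t$. Property (i) and induction give $\operatorname{cl}(X_i)\subseteq R_i$. Moreover, $\lambda(X_1)\ge1$ because $s$ reaches $t$. Property (ii) and the inclusion $X_i\subseteq S$ then give

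$$i\le\lambda(X_i)\le d^+(S)\le k+1.$$

The process therefore stops at some $i\le k+1$, with $u\in\operatorname{cl}(X_i)\subseteq R_{k+1}$. Thus every entry edge is among the at most $2^k$ edges leaving $R_{k+1}$. □
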